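# Iteration Complexity of Measure-Theoretic Supervision for Fully Controllable Probabilistic Automata: Two Events Versus Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the language-measure framework, an optimal supervisor is found by a simple iteration: evaluate the measure, disable exactly the controllable transitions that lead to states of lower measure, and repeat. Chattopadhyay and Ray conjectured that this takes polynomial time. We study the iteration on fully controllable plants, where a Dijkstra-type method is known to find the optimum. On such plants with $n$ states and two events, it stops within $2n(2n+1)$ iterations. With three events and a small termination probability, it can take $2^{(n-6)/21}$ iterations, although the data have $O(n)$ bits each and every supervisor it computes is acyclic. This disproves the conjecture. Rare events are necessary for this behaviour: on fully controllable plants, the count is polynomial in the size of the automaton and the reciprocal of its least event probability. Both upper bounds fail if uncontrollable transitions are allowed.

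**Index Terms:** Language Measure; Discrete Event Systems; Policy Iteration; Label-Setting Methods; Computational Complexity

## 1. Introduction & Motivation

A supervisor of a probabilistic finite state automaton (PFSA) acts by turning selected transitions into self-loops. The controller of Chattopadhyay and Ray [1] begins with an offline stage, which optimizes the language measure by repeatedly disabling the transitions along which it decreases. The polynomial running time claimed in [1, Section 4.6] rests on a conjecture from [2] about this iteration.

### 1.1. Negative Results Pertaining to Policy Iteration

The offline stage is an instance of Howard's policy iteration [3], which is strongly polynomial for a fixed discount factor [4], [5]. Those bounds do not help here, because the termination probability $\theta$ is sent to zero.

For general Markov decision processes, Fearnley [7] proved an exponential lower bound, building on Friedmann [6]. It was extended to discounted processes in [8], and recently to deterministic discounted processes with two actions per state by Zhong and Ye [9]. Control by switching edges is studied in [10], which reduces stochastic shortest path problems to a model with fixed edges and exclusive choices.

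### 1.2. Fully Controllable Plants

These results suggest that trouble may come from the moves a supervisor cannot prevent. We therefore ask:

> *If every transition can be disabled, is the iteration fast, and does the answer depend on the number of events?*

Fully controllable plants differ from general decision processes in three respects:

1. Every subset of the transitions at a state is an available action, including the empty set. The designer of a hard instance cannot force a move or make two transitions exclusive.
2. Apart from ties, every computed supervisor is acyclic, since enabled transitions increase the previous measure.
3. The optimum can be found one state at a time, as in Dijkstra's algorithm (Remark 2.2).

We know of no earlier superpolynomial lower bound for Howard's algorithm on a class with these properties. Table I gives our results. There $n$ is the number of states, $m$ the number of transitions other than self-loops, and $p$ their least probability.

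**Table I. Worst-case number of iterations**

| Plants | Iterations | Range of $\theta$ | Proposition |
|---|---|---|---|
| Fully controllable, two events | $\le 2n(2n+1)$ | all | 3.1 |
| Fully controllable, any alphabet | $\le\mathrm{poly}(n,m)\,p^{-1}\log(2/p)$ | all | 3.2 |
| Fully controllable, three events | $\ge 2^{(n-6)/21}$ | small | 4.1 |
| Fully controllable, reversible, any alphabet | $2^{\Omega(n)}$ | small | 5.1 |
| Partly controllable, two equiprobable events | $2^{\Omega(\sqrt n)}$ | small | 5.2 |

Section 2 fixes the model. Section 3 proves the upper bounds, and Section 4 constructs the three-event plants. Section 5 treats two variants, and Section 6 concludes.

## 2. Preliminary Concepts & Related Work

**Definition 2.1 (Plant).** Let $G=(Q,\Sigma,\delta,\widetilde\Pi,\chi,\mathscr C)$ be a plant as in [1], with stochastic event matrix $\widetilde\Pi$ and characteristic vector $\chi\in[-1,1]^Q$. An *edge* is a transition of positive probability that is not a self-loop. An edge $e$ has tail $e^-$, head $e^+$ and probability $p_e$. The plant is *fully controllable* if every edge belongs to the controllable set $\mathscr C$.

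Each state has at most $|\Sigma|$ outgoing edges. For a set $S$ of enabled edges, let $S_i$ consist of those leaving state $i$. Let $\Pi^S$ be the transition matrix in which all edges outside $S$ have become self-loops.

**Definition 2.2 (Measure).** For $\theta\in(0,1)$, the renormalized measure is $\nu^S=\theta[I-(1-\theta)\Pi^S]^{-1}\chi$. With $\varepsilon=\theta/(1-\theta)$, it is the solution of

$$\varepsilon(\nu_i-\chi_i)=\sum_{e\in S_i}p_e(\nu_{e^+}-\nu_i),\qquad i\in Q. \tag{1}$$

Equivalently, $\nu_i=F_i(S,\nu)$, where

$$F_i(S,x)=\frac{\varepsilon\chi_i+\sum_{e\in S_i}p_ex_{e^+}}{\varepsilon+\sum_{e\in S_i}p_e}$$

is nondecreasing in $x$.

**Definition 2.3 (The iteration).** Let $S^0$ contain all edges, and write $\nu^t=\nu^{S^t}$. A controllable edge $e$ belongs to $S^{t+1}$ exactly when $\nu^t_{e^+}\ge\nu^t_{e^-}$. Uncontrollable edges are always enabled. Let $\tau$ be the least $t$ with $S^{t+1}=S^t$, so that the algorithm performs $\tau+1$ iterations.

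We use the known facts that $\nu^{t+1}\ge\nu^t$ elementwise and that $\tau$ is finite [2], [1, Proposition 2.3]. Since $\nu^{t+1}=\nu^t$ implies $S^{t+2}=S^{t+1}$,

$$\nu^{t+1}\ne\nu^t\quad\text{for } t\le\tau-2. \tag{2}$$

**Remark 2.1.** In [1], a subroutine chooses $\theta$ at each iteration so that the decisions are those of the limit $\theta\to0^+$. We take this specification as the definition: each comparison has the outcome that it has for all sufficiently small $\theta$. There are finitely many supervisors, and their measures are rational in $\theta$. The resulting run is therefore that of Definition 2.3 for any sufficiently small fixed $\theta$, and all our bounds apply to it.

**Remark 2.2.** For a fully controllable plant, the optimal measure satisfies

$$\varepsilon(\nu_i-\chi_i)=\sum_{e^-=i}p_e\max(\nu_{e^+}-\nu_i,0).$$

Each entry is determined by the strictly larger entries. Equations of this kind are solved by label setting, as in the transit model of Spiess and Florian [11]; see [12] for the general theory. Our lower bounds thus concern the iteration, on a problem that is itself easy.

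## 3. Polynomial Bounds Under Full Controllability

In this section the plant is fully controllable, $\theta$ and $\chi$ are arbitrary, and ties are allowed.

### 3.1. Phases

**Definition 3.1.** State $i$ is *deficient*, *neutral* or *in surplus* at time $t$ according as $\nu_i^t-\chi_i$ is negative, zero or positive. A *phase* is a maximal interval of $\{0,\dots,\tau\}$ on which no state changes its status. Within a phase, $Z$ denotes the set of neutral states.

By monotonicity there are at most $2n+1$ phases.

**Lemma 3.1.** *Let $t$ and $t+1$ lie in one phase, and put $\mu=\nu^t$.*

*(a) Every state has a path to $Z$ in $S^{t+1}$.*

*(b) There is an acyclic $A\subseteq S^{t+1}$ such that $A_i=\emptyset$ exactly when $i\in Z$, and $F_i(A,\mu)\ge\mu_i$ for $i\notin Z$.*

*Proof.* (a) Let $C$ be a closed strongly connected class of $S^{t+1}$, possibly a single state. Then $\mu$ is constant on $C$. No edge from $C$ increases $\mu$, because such an edge would be enabled and would leave $C$. By (1) at time $t$, no state of $C$ is in surplus.

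On $C$, the entries of $\nu^{t+1}$ are averages of the characteristics of states in $C$. A state of least characteristic in $C$ is therefore not deficient, so it is neutral.

(b) Let $i\notin Z$. If some edges from $i$ strictly increase $\mu$, let $A_i$ consist of all of them. Otherwise let $A_i$ consist of the first edge of a shortest path to $Z$ in $S^{t+1}$; this edge preserves $\mu$. A cycle could use only edges of the second kind, and these decrease the distance to $Z$. Hence $A$ is acyclic. Finally,

$$\sum_{e\in A_i}p_e(\mu_{e^+}-\mu_i)=\sum_{e^-=i}p_e\max(\mu_{e^+}-\mu_i,0)\ge\varepsilon(\mu_i-\chi_i)$$

by (1), which is the required inequality. ∎

### 3.2. Plants With Two Events

**Proposition 3.1.** *If every state of a fully controllable plant has at most two outgoing edges, in particular if $|\Sigma|=2$, then $\tau+1\le2n(2n+1)$.*

*Proof.* Suppose that a phase $[t_0,t_1]$ has $t_1\ge t_0+2n$. Apply Lemma 3.1 with $\mu=\nu^{t_1-1}$. We claim that

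$$\nu_i^{s+2}\ge F_i(A,\nu^s)\qquad(i\notin Z,\ t_0\le s\le t_1-2). \tag{3}$$

Call an enabled edge *bad* at time $r$ if it strictly decreases $\nu^r$. Such an edge is disabled at time $r+1$.

**Case 1: $i$ is deficient.** By (1), it has a bad edge at every time in the phase. After $t_0$ it therefore has exactly one enabled edge, and its two edges alternate. Since $\emptyset\ne A_i\subseteq S_i^{t_1}$, we have $A_i=S_i^r$ for some $r\in\{s+1,s+2\}$. Thus $\nu_i^{s+2}\ge\nu_i^r=F_i(A,\nu^r)\ge F_i(A,\nu^s)$.

**Case 2: $i$ is in surplus.** If it has a bad edge at time $s+1$, then at most one of its edges is enabled at time $s+2$. By (1), that edge is not bad. So $i$ has no bad edge at some time $r\in\{s+1,s+2\}$.

An edge $e$ from $i$ that is disabled at time $r$ satisfies $\nu^s_{e^+}\le\nu^{r-1}_{e^+}<\nu_i^{r-1}\le\nu_i^r$. Therefore (1) gives

$$\varepsilon(\nu_i^r-\chi_i)\ge\sum_{e^-=i}p_e\max(\nu^s_{e^+}-\nu_i^r,0)\ge\sum_{e\in A_i}p_e(\nu^s_{e^+}-\nu_i^r).$$

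This says that $\nu_i^r\ge F_i(A,\nu^s)$, and (3) follows.

On $Z$ we have $\nu^{t_0}=\chi=\mu$. By (3) and induction, $\nu_i^{t_0+2k}\ge\mu_i$ whenever every $A$-path from $i$ has at most $k$ edges. Hence $\nu^{t_0+2n-2}\ge\mu\ge\nu^{t_0+2n-1}$, contradicting (2). Every phase thus contains at most $2n$ times. ∎

### 3.3. Plants Without Rare Events

We use a lemma of Goemans, published by Radzik [13]:

> If $c\in\mathbb R_{\ge0}^d$ and $y_1,\dots,y_k\in\{-1,0,1\}^d$ satisfy $0<y_{j+1}\cdot c\le\frac12\,y_j\cdot c$ for all $j<k$, then $k=O(d\log d)$.

As in [4], [5], the proof combines a contraction with a count of scales. Here the contraction comes from Lemma 3.1 instead of discounting.

**Proposition 3.2.** *If a fully controllable plant has $n$ states and $m$ edges, each of probability at least $p$, then*

$$\tau=O\big(n^3(n+m)\log(n+m)\;p^{-1}\log(2/p)\big),$$

*uniformly in $\theta$ and $\chi$.*

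*Proof.* Fix a phase $[t_0,t_1]$ with $t_1>t_0$, and apply Lemma 3.1 with $\mu=\nu^{t_1-1}$. For $t_0\le s<t_1$, put $d^s=\mu-\nu^s$ and $D_s=\max_id_i^s$. The vector $d^s$ is nonnegative and vanishes on $Z$.

*Contraction.* Monotonicity and the choice of $S^{s+1}$ give

$$\nu^{s+1}\ge\theta\chi+(1-\theta)\Pi^{S^{s+1}}\nu^s\ge\theta\chi+(1-\theta)\Pi^A\nu^s.$$

Outside $Z$ we also have $\mu\le\theta\chi+(1-\theta)\Pi^A\mu$. Hence $d^{s+1}\le\Pi^Ad^s$ for $s+1<t_1$.

The chain $\Pi^A$ is absorbed in $Z$ after fewer than $n$ moves, each with mean waiting time at most $1/p$. With $k=\lceil2n/p\rceil$, Markov's inequality gives $D_{s+k}\le D_s/2$ whenever $s+k<t_1$.

*Scales.* For $t_0<s<t_1$, let $r_s$ be the largest entry of

$$\varepsilon(\mu-\chi)+(I-\Pi^{S^s})\mu=\varepsilon d^s+(I-\Pi^{S^s})d^s. \tag{4}$$

The right side shows that $\varepsilon D_s\le r_s\le(1+\varepsilon)D_s$ and that $d^s\le\Pi^{S^s}d^s+r_s\mathbf 1$. By Lemma 3.1(a), the chain $\Pi^{S^s}$ reaches $Z$ in mean time at most $np^{-n}$. Thus $D_s\le np^{-n}r_s$, and

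$$r_s\le(1+\varepsilon)D_s\le2np^{-n}r_s.$$

It follows that $r_s$ at least halves every $k\lceil\log_2(4np^{-n})\rceil$ steps. By (2), it is positive for $s\le t_1-2$.

The left side of (4) expresses $r_s$ as a subset sum of the $n+m$ numbers $\varepsilon(\mu_i-\chi_i)$ and $p_e(\mu_{e^-}-\mu_{e^+})$. These are fixed throughout the phase, so Goemans' lemma allows only $O((n+m)\log(n+m))$ halvings. Summing over the phases gives the bound. ∎

## 4. An Exponential Lower Bound With Three Events

We make the iteration run a binary counter. The plan of a counter whose bits are delayed by a lane of auxiliary states comes from Friedmann [6] and Fearnley [7]. The use of very unequal weights to imitate an exclusive choice is suggested in [10]. The task here is to build the counter when every edge may be disabled.

### 4.1. Networks & Their Ideal Runs

It is convenient to work with costs, so lower values are better in this section.

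**Definition 4.1 (Network).** A network has a goal $g$. Every other node $q$ has a length $\ell(q)>0$ and a *main edge* of rate 1. The main edges form a tree directed towards $g$. Nodes may also have *side edges*:

- A *link* has none.
- A *switch* has one, of rate 1.
- A *relay* has one, of a large rate $R$.
- A *bit* has two, each of rate $R$.

Write $r_e$ for the rate of edge $e$. If $S$ contains all main edges, its values are defined by

$$T(g)=0,\qquad\sum_{e\in S_q}r_e\big(T(q)-T(e^+)\big)=\ell(q)\quad(q\neq g). \tag{5}$$

The *run* starts with all edges on. At each step, exactly the edges along which $T$ decreases are put on.

We first analyse the *ideal run*, in which $R=\infty$. The name of a node also denotes its current value. A node with length $\ell$ and main target $v$ has the following value:

- $v+\ell$, if no side edge is on;
- $(v+u+\ell)/2$, if it is a switch whose side edge to $u$ is on;
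- the mean of the enabled side targets, if it is a relay or bit with a side edge on.

Edges are updated by comparing their endpoints, with one exception. If a node has exactly one edge of rate $R$ on, leading to $u$, then (5) gives

$$T(q)-T(u)=\frac{T(v)+\ell-T(u)}{R+1}. \tag{6}$$

So in the ideal run that edge is kept exactly when $u<v+\ell$.

Say that a switch or relay is *on* when its side edge is. Say that a bit is *held* if it has a side edge on, and *set* otherwise. The updates obey two rules.

**(S)** A switch or relay with side target $u$ is on at the next time exactly when $u<v+\ell$.

**(B)** Suppose that a bit is held, and that its side targets have distinct values exceeding $v+\ell$. At the next time it uses only the side edge to the currently lower target, unless that is already its only enabled side edge. In that case it becomes set, and we say it is *released*.

We shall check that all comparisons are strict, and that each node exceeds its main target. The main edges then stay on.

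### 4.2. Delay Cells

**Definition 4.2.** Let $1\le d\le4$ and $L\ge100$. A *$(d,L)$-cell* with reference $v$ and control $B$ consists of switches $w_1,\dots,w_d$. Switch $w_i$ has main target $v$, side target $w_{i-1}$ and length $\ell_i=L+d-i$, where $w_0=B$. The output is $w_d$. The cell is *on* or *off* if all its switches are.

An off cell has output $v+L$. An on cell has output

$$v+L+2^{-d}(B-v-L)+\sum_{r=0}^{d-1}\frac r{2^{r+1}}. \tag{7}$$

For fixed $B$, an on cell therefore passes at least half of any fall in $v$ to its output.

**Lemma 4.1.** *In both cases below, every $w_i$ with $i\ge1$ exceeds $v$.*

*(a) If $B>v+L+3$, then the cell is off at the next time, whichever switches are now on. Moreover $w_d\le(v+B+L+3)/2$.*

*(b) If $|B-v|\le L/2$ and exactly the first $i$ switches are on, where $0\le i\le d$, then exactly the first $\min(i+1,d)$ are on at the next time.*

*Proof.* (a) By induction on $k$, we have $w_{k-1}>v+\ell_k$ and

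$$v+\ell_k\le w_k\le(v+\ell_k+w_{k-1})/2<w_{k-1}.$$

Now apply (S).

(b) For $1\le k\le i$, induction gives $0<w_k-v\le L-L/2^{k+1}+3<L$. Also $w_0-v<L$. For $k>i$ we have $w_k=v+\ell_k$, which exceeds $v+\ell_{k+1}$ when $k<d$. Again apply (S). ∎

### 4.3. The Construction

Fix $K\ge1$, and put

$$W=6K+12,\qquad\Delta_j=100^jW,\qquad H=32\cdot16^K\Delta_K,\qquad\eta=2^{-8K-2}.$$

Let $\alpha_K=\beta_K=g$. For $j=K,\dots,1$, *stage $j$* has a bit $B_j$ that controls three cells:

| Cell | $(d,L)$ | Reference | Output |
|---|---|---|---|
| first $\alpha$-cell | $(1,\ 2\Delta_j+1)$ | $\alpha_j$ | $\alpha'_j$ |
| second $\alpha$-cell | $(4,\ 13\Delta_j-3)$ | $\alpha'_j$ | $\alpha_{j-1}$ |
| $\beta$-cell | $(3,\ 15\Delta_j-2)$ | $\beta_j$ | $\beta_{j-1}$ |

The bits and the remaining nodes are as follows, with $a_0=b_0=x_1$.

| Node | Type | Main target | Side targets | Length |
|---|---|---|---|---|
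| $h_0$ | link | $g$ | | $H$ |
| $h_1$ | link | $h_0$ | | $1/2$ |
| $x_0$ | relay | $\alpha_0$ | $h_0$ | $5$ |
| $x'$ | relay | $\beta_0$ | $h_1$ | $11/2$ |
| $x_1$ | relay | $x_0$ | $x'$ | $1$ |
| $y_i$, $1\le i\le4K$ | link | $x_{i-1}$ | | $2+4^{-i}$ |
| $x_{i+1}$, $1\le i\le4K$ | switch | $x_i$ | $y_i$ | $1$ |
| $a_i$, $1\le i\le2K$ | switch | $a_{i-1}$ | $x_{2i+1}$ | $4$ |
| $b_i$, $1\le i\le2K$ | switch | $b_{i-1}$ | $x_{2i}$ | $5+\eta$ |
| $B_j$, $1\le j\le K$ | bit | $\beta_j$ | $a_{2j},\ b_{2j}$ | $1$ |

There are $n=21K+6$ nodes. We call the $a_i$ and $b_i$ *clock nodes*. *Clock $j$* is *high* if $a_{2j}>b_{2j}$, and *low* if $a_{2j}<b_{2j}$.

The mechanism is as follows. A bit stays held while its two clock nodes overtake each other at every step. When they stop, it is released and its value falls. The fall travels first along the $\alpha$-cells, which restarts the clocks and pulls them below all lower bits. Those bits are held again just as the fall reaches their main edges through the $\beta$-cells.

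The lengths keep the two chains of cells level. Suppose that $\alpha_j=\beta_j$. If the cells of stage $j$ are off, both chains increase by $15\Delta_j-2$ across the stage. If $B_j=\beta_j+1$, then (7) gives the effect of turning them on:

$$\begin{aligned}
&\text{the first }\alpha\text{-cell lowers }\alpha_{j-1}\text{ by }\Delta_j,\\
&\text{the second lowers it by a further }\tfrac78(\Delta_j-1),\\
&\text{the }\beta\text{-cell lowers }\beta_{j-1}\text{ by }\Delta_j+\tfrac78(\Delta_j-1).
\end{aligned} \tag{8}$$

### 4.4. The Clocks

Put $z_i=x_i-x_{i-1}-1$. At time 0 we have $x_0=H$ and $x_1=x'=H+\frac12$, so $z_1=-\frac12$.

**Lemma 4.2.** *Let $\mathcal R$ consist of all negative even integers and some positive even integers. Suppose that, at each time $s\ge1$ up to the present,*

- *$z_1>1/4$ if $s-1\in\mathcal R$;*
- *$z_1=0$ if $s-2\in\mathcal R$;*
- *$z_1\le0$ otherwise.*

*Then the following hold at each time $s\ge0$ up to the present.*

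*(a) The clock nodes and the $x_i$ with $i\ge2$ exceed their main targets. All clock nodes lie in $(x_1,\ x_1+6K+6)$.*

*(b) Clock $j$ is high if $s$ is odd and $t+3\le s\le t+4j+1$ for some $t\in\mathcal R$. Otherwise it is low.*

*Proof.* By (S), $x_{i+1}$ is on at the next time exactly when $z_i>4^{-i}$. Moreover, $z_{i+1}=(4^{-i}-z_i)/2$ when $x_{i+1}$ is on, and $z_{i+1}=0$ when it is off.

At time 0, induction on $i$ gives $|z_i|\le\frac12$, with $z_i<0$ for odd $i$ and $z_i>2\cdot4^{-i}$ for even $i$.

We claim that, for $s\ge1$ and $i\ge2$, switch $x_i$ is on exactly when $s-i\in\mathcal R$. This holds at $s=1$. If it holds at time $s$ and $x_i$ is on, then $z_{i-1}=0$, by parity for $i\ge3$ and by hypothesis for $i=2$. Hence $z_i=2\cdot4^{-i}$, which turns $x_{i+1}$ on at the next time. If $x_i$ is off, then $z_i=0$ turns $x_{i+1}$ off. The hypothesis on $z_1$ handles $x_2$, and the claim follows.

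Thus $\frac12\le x_i-x_{i-1}\le\frac32$ for all $i\ge2$. Now an on switch with $|v-u|<\ell$ keeps both its edges and has value in $(u,u+\ell)$. By induction along each chain of clock nodes, $-3\le v-u<\ell$ at every clock node. So all of them stay on, and (a) follows.

Subtracting the equations of $a_i$ and $b_i$ gives

$$a_i-b_i=\sum_{r=1}^i2^{r-i-1}(z_{2r+1}-\eta).$$

This is negative if no $z_{2r+1}$ in the sum is positive. Otherwise $s\ge1$, all these $z_{2r+1}$ are nonnegative, and one contributes $2^{-3r-i-2}\ge\eta$. The sum is then positive, since the weights add up to less than 1. Taking $i=2j$ proves (b). ∎

From now on, the positive elements of $\mathcal R$ are the release times. The next three lemmas are steps of one induction on time. At each time we determine $z_1$ before using the clocks, and its value meets the hypothesis of Lemma 4.2.

Clocks are low at even times. A bit will acquire both side edges only at time 0, or at an odd time when its clock is high. Rule (B) therefore takes the following form.

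**(B′)** A held bit is released one step after the first odd time at which its clock is low.

### 4.5. The Counter

**Definition 4.3.** The network is *at rest with* $J\subseteq\{1,\dots,K\}$ if:

- for $j\in J$, bit $B_j$ is set and its cells are on;
- for $j\notin J$, bit $B_j$ is held and its cells are off;
- $x_0$ and $x'$ are off, and $x_1$ is on.

When $x_0$ and $x'$ are off, we have $x_0=\alpha_0+5$ and $x'=\beta_0+\frac{11}2$. In that case

$$\begin{gathered}
x_1\text{ is on at the next time}\iff\beta_0<\alpha_0+\tfrac12,\\
z_1=\beta_0-\alpha_0-\tfrac12\ \text{ if }x_1\text{ is on},\qquad z_1=0\ \text{ if it is off}.
\end{gathered} \tag{9}$$

**Lemma 4.3 (Start).** *At time 1 the network is at rest with $\emptyset$.*

*Proof.* At time 0, all clock nodes and bits lie in $(H,H+W)$. Suppose that the reference of a cell satisfies $H-v\ge32\Delta_K$. Then Lemma 4.1(a) applies, and the output satisfies

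$$H-w_d\ge(H-v-16\Delta_K)/2\ge(H-v)/4.$$

Each chain starts at value 0 and has at most $2K$ cells. By the choice of $H$, all references and outputs are at most $H-32\Delta_K$.

So all cells turn off, as do $x_0$ and $x'$. The relay $x_1$ stays on, and each bit remains held by (B). ∎

**Lemma 4.4 (Rest).** *At rest, $\alpha_j=\beta_j$ for all $j$, and $z_1=-\frac12$. The conditions of rest hold again at the next time, except that held bits may be released.*

*Proof.* The equalities follow from (8) by downward induction, and (9) keeps $x_1$ on. Since $\alpha_0\le16\Delta_K<H-5$, the relays $x_0$ and $x'$ stay off. Every clock node exceeds $\alpha_0+5$.

At a held stage, each cell has $v+L\le\alpha_0$. So Lemma 4.1(a) keeps the cells off, and (B) applies to the bit.

At a set stage, $B_j=\beta_j+1$ is below both clock nodes and stays set. Lemma 4.1(b) keeps the cells on. ∎

**Lemma 4.5 (Carry).** *Suppose that the network is at rest with $J$ at time $t-1$, where $t$ is even. Let $k$ be the least index outside $J$. Suppose that $B_k$ alone is released at time $t$, and that the clocks of the other held bits are high at time $t+1$. Then at time $t+4$ the network is at rest with*

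$$(J\cup\{k\})\setminus\{1,\dots,k-1\}.$$

*Moreover, $z_1>\frac14$ at time $t+1$, and $z_1=0$ at times $t+2$ and $t+3$.*

*Proof.* At each time considered below, cell outputs exceed their references and clock nodes exceed $\alpha_0+5$. As in Lemma 4.4, the cells of stages above $k$ therefore keep their states and outputs. Set bits of index at least $k$ stay set. Held bits above $k$ stay held, because their clocks are high at time $t+1$ and, as we shall see, at time $t+3$. Neither $\alpha_0$ nor $\beta_0$ rises, so $x_0$ and $x'$ stay off.

Let $E$ be the common value of $\alpha_{k-1}$ and $\beta_{k-1}$ at time $t$. Lemma 4.1(b) applies to all cells of stage $k$, so a cell with $d$ switches is on from time $t+d$. With $E'=E-\Delta_k-\frac78(\Delta_k-1)$, equation (8) gives:

| Time | $t$ | $t+1$ | $t+2$ | $t+3$ | $t+4$ |
|---|---|---|---|---|---|
| $\alpha_{k-1}$ | $E$ | $E-\Delta_k$ | $E-\Delta_k$ | $E-\Delta_k$ | $E'$ |
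| $\beta_{k-1}$ | $E$ | $E$ | $E$ | $E'$ | $E'$ |

It remains to follow $x_1$ and the *lower* stages $j<k$. At time $t$ they behave as at rest.

**Time $t+1$.** The lower bits and $\beta$-cells are unchanged. By (7), the references of both $\alpha$-cells of a lower stage $j$ have fallen by at least $4^{j-k}\Delta_k\ge25\Delta_j$. Previously these cells had $B_j-v\ge-\Delta_j$, so now $B_j-v\ge24\Delta_j$. Lemma 4.1(a) turns them all off.

Likewise, $\alpha_0$ has fallen by at least $4^{1-k}\Delta_k\ge\Delta_1$. By (9), $z_1>\frac14$ and $x_1$ turns off. The clock nodes still exceed $x_1=\beta_0+\frac{11}2$, so the lower bits stay set.

**Time $t+2$.** Now $\alpha_0$ equals

$$X=E-\Delta_k+\sum_{j<k}(15\Delta_j-2),\qquad\text{and}\qquad E-\Delta_k\le X<E-W.$$

We have $z_1=0$ and $x_1=X+6$, so the clock nodes lie in $(X+6,X+W)$.

Each lower bit still has value $\beta_j+1>E$. It therefore turns both side edges on, and Lemma 4.1(a) keeps its $\alpha$-cells off. The lower $\beta$-cells stay on. Since $\beta_0\ge E$, the relay $x_1$ stays off.

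**Time $t+3$.** Again $\alpha_0=X$ and $z_1=0$. All clocks are high by Lemma 4.2. The lower bits now lie in $(X+6,X+W)$, so their $\alpha$-cells stay off.

We claim that $X-\beta_j\ge\Delta_{j+1}/2$ for $0\le j<k$. For $j=k-1$, this follows from $X-E'\ge\frac78(\Delta_k-1)$. If it holds for some $j\ge1$, then $B_j-\beta_j>50\Delta_j$. Lemma 4.1(a) applies to the $\beta$-cell and gives

$$X-\beta_{j-1}\ge\tfrac12(50\Delta_j-W-15\Delta_j-1)\ge\Delta_j/2.$$

This proves the claim and shows that all lower $\beta$-cells turn off. It also shows that (B) applies to the lower bits, which remain held. Finally $\beta_0<X$, so $x_1$ turns on.

**Time $t+4$.** Stage $k$ has its bit set and its cells on. Each lower stage has its bit held and its cells off. The relay $x_1$ is on, so the network is at rest as asserted. ∎

**Lemma 4.6.** *The ideal run has $2^K-1$ releases. The first is at time 6, and consecutive releases are at least 8 steps apart.*

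*Proof.* Let $t$ be the latest element of $\mathcal R$ so far, and suppose that the network is at rest with $J$ at time $t+4$. By Lemmas 4.2–4.4, this holds initially with $t=-2$ and $J=\emptyset$.

Let $k$ be the least index outside $J$. Clock $j$ is high at the odd times from $t+3$ to $t+4j+1$. By (B′), the next release is that of $B_k$, at the even time $t'=t+4k+4$. For $j>k$ we have $t+4j+1\ge t'+1$, so Lemma 4.5 applies at $t'$.

Each application increases $\sum_{j\in J}2^{j-1}$ by one. This continues until all bits are set, after which the network stays at rest. ∎

### 4.6. From the Network to a Plant

**Proposition 4.1.** *There is an absolute constant $C$ with the following property. For every $K\ge1$, there is a fully controllable plant with three events, $21K+6$ states and rational data of $O(K)$ bits each, such that $\tau\ge2^K$ whenever $0<\theta\le2^{-CK}$. No comparison in the run is a tie, and every $S^t$ with $t\ge1$ is acyclic.*

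*Proof.* *Finite rates.* Put $\gamma=2^{-n}\eta$, and let $R$ be the least power of two exceeding $16n^2H/\gamma$. Then $R=2^{O(K)}$. We show by induction that the run defined by (5) has no ties and equals the ideal run.

The ideal equations have an acyclic dependency graph. At time 0, this holds because $x_0$ and $x'$ depend only on $h_0$ and $h_1$. At later times, it holds because the enabled edges strictly decrease the previous $T$.

Each ideal equation takes an average, adds at most $H$, and divides by 2 at most once. All lengths are multiples of $\eta$. Hence the ideal values are multiples of $\gamma$ and are at most $nH$. The ideal comparisons verified above are strict, so each has margin at least $\gamma$.

Let $M=\max T$. The solution of (5) satisfies each ideal equation up to an error of $(M+H)/R$. By acyclicity, it differs from the ideal values by at most $n(M+H)/R$. Since $R\ge2n$, this first gives $M+H\le4nH$, and then an error below $\gamma/4$.

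Together with (6), this shows that every comparison has its ideal outcome. It also shows that $|T(e^+)-T(e^-)|\ge\gamma/(2R+2)$ for every edge.

*The plant.* Let $\rho(q)$ be the total rate at $q$. Label the at most three edges at $q$ by distinct events, and put

$$p_e=\frac{r_e}{\rho(q)},\qquad\chi(q)=-\frac{\ell(q)}{H\rho(q)}.$$

Make $g$ absorbing, with $\chi(g)=0$. For every $S$ in the run, (5) gives $\sum_{k\ge0}(\Pi^S)^k\chi=-T/H$.

Since $\ell(q)\ge\frac12$, the mean absorption time from any state is at most $M'=8nH(2R+1)$. Its second moment is then at most $2M'^2$. Using $1-(1-\theta)^k\le k\theta$, we obtain

$$\|\nu^S/\theta+T/H\|_\infty\le\theta M'^2.$$

The numbers $M'$, $H$, $R$ and $1/\gamma$ are all $2^{O(K)}$. For a suitable $C$ and all $\theta\le2^{-CK}$, the iteration therefore follows the run of the network. Lemma 4.6 gives $\tau\ge8(2^K-1)-2\ge2^K$. ∎

**Remark 4.1.** These plants have $p\ge2^{-O(K)}$. The polynomial dependence on $1/p$ in Proposition 3.2 therefore cannot be improved to $p^{-o(1)}$, whatever polynomial in $n$ and $m$ accompanies it.

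## 5. Reversible Plants & Uncontrollable Transitions

### 5.1. Random Walks on Undirected Graphs

One-way transitions are not essential to the lower bound. In the next result we make no claim about the alphabet size or the bit length of the data.

**Proposition 5.1.** *For every $K\ge1$, there is a fully controllable plant with $63K+16$ states whose unsupervised chain is the random walk on a connected weighted undirected graph, and for which $\tau\ge2^K$ for all sufficiently small $\theta$.*

*Proof.* We use (5) with symmetric weights $w$ as rates and costs $c$ as lengths. Until the last step, $g$ is treated as absorbing. Let $S^t$ and $T^t$ denote the run of Section 4.

*Reversing edges.* The side edges alone form an acyclic graph. Let $k(q)$ be the length of the longest path of side edges ending at $q$. Give each edge $e$ from $q$ the undirected weight $\Phi^{k(q)}r_e$, and put $c(q)=\Phi^{k(q)}\ell(q)$.

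Dividing the equation at $q$ by $\Phi^{k(q)}$ recovers the original network with reverse edges added. The reverse of a side edge has rate at most $R/\Phi$.

Let $\widehat S^t$ consist of $S^t$ and the reverses of the edges outside $S^t$, all of which are side edges. Its values tend to $T^t$ as $\Phi\to\infty$. Fix $\Phi$ so large that $\widehat S^t$ is followed by $\widehat S^{t+1}$, without ties, for all $t\ge1$.

*Reaching $\widehat S^1$.* Put $P=\lambda T^0$. The edges along which $P$ decreases form $\widehat S^1$. Choose $\lambda$ so large that, for each $q\ne g$, the number $P(q)$ exceeds all values of $q$ in the run just described, and

$$\sum_{u:\,P(u)<P(q)}w(q,u)\big(P(q)-P(u)\big)>c(q). \tag{10}$$

For each $q\ne g$, add nodes $q'$ and $q''$ with

$$w(q,q')=\Omega,\qquad w(q,q'')=\Omega^2,\qquad w(q',g)=w(q'',g)=\Omega^3,$$

$$c(q')=\Omega^3P(q),\qquad c(q'')=\Omega^3(P(q)+1).$$

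As $\Omega\to\infty$, the values of $q'$ and $q''$ tend to $P(q)$ and $P(q)+1$.

At time 0, $T(q)\to P(q)+1$. The equation at $q$ gives $\Omega^2(T(q)-T(q''))=-\Omega(1+o(1))$. So $q\to q''$ is disabled, $q\to q'$ stays enabled, and the old edges are oriented by $P$.

At time 1, $T(q)\to P(q)$. By (10), $\Omega(T(q)-T(q'))$ has a negative limit, so $q\to q'$ is disabled too.

At time 2, the old nodes therefore use exactly $\widehat S^1$. By the choice of $\lambda$, for large $\Omega$ they never again enable an edge to a new node. Fix such an $\Omega$.

*The plant.* Add a self-loop of weight $\Psi$ at $g$, and take the random walk on the resulting graph. Put $\chi(g)=0$ and $\chi(q)=-\kappa c(q)/\sum_uw(q,u)$, where $\kappa>0$ is small enough that $\chi\ge-1$.

Let $\zeta$ be the hitting time of $g$, and $\bar\chi$ the stationary mean of $\chi$. Decomposing at $\zeta$ gives

$$\lim_{\theta\to0}\frac{\nu^0(q)-\nu^0(g)}\theta=-\kappa T(q)-\bar\chi\,\mathbf E_q\zeta.$$

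As $\Psi\to\infty$, we have $\bar\chi\to0$, while $T$ and $\mathbf E_q\zeta$ do not change. For large $\Psi$ and small $\theta$, the first comparisons are thus those found above. They disable all edges leaving $g$. From then on $g$ is absorbing and $\nu/\theta\to-\kappa T$, so the whole run is reproduced. ∎

### 5.2. The Upper Bounds Need Full Controllability

The last construction gives each edge a state of its own, a device used in [10].

**Proposition 5.2.** *For every $K\ge1$, there is a plant with $O(K^2)$ states and some uncontrollable transitions, in which every state generates two events with probability $\frac12$ each, and for which $\tau\ge2^K$ for all sufficiently small $\theta$.*

*Proof.* Start from the network of Section 4, with $g$ absorbing. At each node $q\neq g$, place a tree of uncontrollable fair coin tosses rooted at $q$. It leads to a new state $q_e$ with probability $r_e/(4R)$ for each edge $e$ from $q$, and otherwise returns to $q$. Since $R$ is a power of two, $O(\log R)=O(K)$ states suffice for each tree.

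At $q_e$, one event returns uncontrollably to $q$, and the other leads controllably to $e^+$. Give $q$ the characteristic $-\ell(q)/(8RH)$, and give $g$ and all new states characteristic zero.

Let $U$ be the expected total characteristic before absorption. Then $U(q_e)=(U(q)+U(e^+))/2$ if $e$ is enabled, and $U(q_e)=U(q)$ otherwise. Substitution gives $U=-T/H$ on the original nodes.

In both cases, $U(e^+)-U(q_e)$ has the sign of $T(q)-T(e^+)$. Since $\nu/\theta\to U$ and there are no ties, the iteration follows the same run for small $\theta$. ∎

## 6. Summary, Conclusions & Future Work

On fully controllable plants, the measure iteration takes polynomially many steps if there are only two events, or if all event probabilities are at least inverse polynomial. With three events, exponentially small event probabilities and small $\theta$, it can take exponentially many. The conjecture behind the complexity analysis of [1] is therefore false, even with nothing unobservable and nothing uncontrollable. For policy iteration in general, the result shows that exponential running time is compatible with acyclic policies and with solvability by label setting.

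### 6.1. Future Work

The following questions remain open:

1. Is the quadratic bound for two events attained?
2. Does the exponential bound hold for planar plants, or for plants with a symmetric transition matrix?
3. Is the iteration polynomial for two-event plants with a bounded number of uncontrollable transitions?

## References

[1] I. Chattopadhyay and A. Ray, *Optimal control of infinite horizon partially observable decision processes modeled as generators of probabilistic regular languages*, arXiv:0907.2738, 2009.

[2] I. Chattopadhyay and A. Ray, *Language-measure-theoretic optimal control of probabilistic finite-state systems*, Int. J. Control, 80 (2007), pp. 1271–1290.

[3] R. A. Howard, *Dynamic Programming and Markov Processes*, MIT Press, 1960.

[4] Y. Ye, *The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate*, Math. Oper. Res., 36 (2011).

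[5] T. D. Hansen, P. B. Miltersen and U. Zwick, *Strategy iteration is strongly polynomial for 2-player turn-based stochastic games with a constant discount factor*, J. ACM, 60 (2013).

[6] O. Friedmann, *An exponential lower bound for the parity game strategy improvement algorithm as we know it*, Proc. LICS, 2009.

[7] J. Fearnley, *Exponential lower bounds for policy iteration*, Proc. ICALP, 2010; arXiv:1003.3418.

[8] R. Hollanders, J.-C. Delvenne and R. M. Jungers, *The complexity of policy iteration is exponential for discounted Markov decision processes*, Proc. IEEE CDC, 2012.

[9] H. Zhong and Y. Ye, *Policy iteration is not polynomial for deterministic Markov decision processes: The price of algorithmic anarchy*, arXiv:2609.40147, 2026.

[10] R. Hollanders, J.-C. Delvenne and R. M. Jungers, *Policy iteration is well suited to optimize PageRank*, arXiv:1108.3779, 2011.

[11] H. Spiess and M. Florian, *Optimal strategies: A new assignment model for transit networks*, Transportation Res. B, 23 (1989).

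[12] A. Vladimirsky, *Label-setting methods for multimode stochastic shortest path problems on graphs*, Math. Oper. Res., 33 (2008).

[13] T. Radzik, *Fractional combinatorial optimization*, in Handbook of Combinatorial Optimization, vol. 1, Kluwer, 1998.
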